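\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\om}{\omega}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Convergence of unsupervised Legendre--Galerkin neural networks uniformly in the polynomial degree}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The unsupervised Legendre--Galerkin neural network (ULGNet) learns the spectral coefficients of a parametric elliptic problem by minimizing the residual of the Galerkin system. Ko, Yun and Hong proved an iterated limit theorem for a fixed polynomial degree $N$, under a hypothesis on Rademacher complexities. Later estimates for losses of this kind grow with the condition number. We prove that, when the output bound is imposed after training, the method converges almost surely and uniformly in $N$, in every space dimension and without preconditioning. The sample size need only outgrow the pseudo-dimension of a network with one output. For two-layer networks with a quadratic penalty, degree, width and sample size may tend to infinity independently. These results hold for data in every Lebesgue space that embeds in the dual of the energy space, except $L^1$ in one dimension, where we give a counterexample for the unpenalized method. For $L^2$ data in dimension $d$, a network approximation error $\eps$ contributes $O(\eps^{\min\{1,4/(3d)\}})$ to the $H^1$ error, uniformly in $N$. For $d\ge2$ this exponent is shown to be sharp.
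\end{abstract}

\section{Introduction}
Neural networks have become a common tool for approximating solutions of partial differential equations (PDEs). Physics-informed networks \cite{RPK} treat one equation at a time. Operator networks such as DeepONet \cite{DON} treat a whole family, but are usually fitted to precomputed solutions. The ULGNet of Choi, Kim and Hong \cite{CKH} treats a family without such solutions. A network maps the parameter $\om$ of the data to the coefficients of a Legendre expansion that satisfies the boundary condition exactly. It is trained by minimizing the Euclidean norm of the Galerkin residual at random parameters.

Ko, Yun and Hong \cite{KYH} analyzed this method for
\begin{equation}\label{pde}
-\Delta u+\nu u=f(\cdot\,;\om)\quad\text{in }I^d=(-1,1)^d,\qquad \om\in\Omega,
\end{equation}
with homogeneous Dirichlet or Neumann conditions. Let $u_N$ be the Galerkin solution, and let $u_{N,n,M}$ be the prediction of the $n$-th architecture trained on $M$ samples. Their stated goal is that $u_{N,n,M}\to u$ as $N,n,M\to\infty$, but their main result \cite[Theorem 4.3]{KYH} keeps $N$ fixed. It says that if $d=1$, $f\in C(\Omega;L^1(I))$, and the Rademacher complexities of the loss classes tend to zero, then almost surely
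\begin{equation}\label{old}
\lim_{n\to\infty}\lim_{M\to\infty}\|u_N-u_{N,n,M}\|_{L^2(\Omega;H^1(I))}=0 .
\end{equation}
There are two obstacles to letting $N$ grow. The Galerkin matrix becomes ill-conditioned, and the network acquires $N^d$ outputs.

The closest subsequent work is that of Hong, Ko and Lee \cite{HKL} on the finite element version of the method. They let the mesh vary and obtain rates under regularity assumptions, but their bounds grow with the condition number. For example, its square appears in \cite[Theorem 3.2]{HKL}. Qiu, Dahmen and Chen \cite{QDC,QDC2} design different losses that are equivalent to the error, and the statistical estimate in \cite{QDC} involves the pseudo-dimension of the full network. In supervised learning, bounds that do not depend on the output dimension are known for holomorphic operators \cite{ADM} and for two-layer networks of bounded path norm \cite{YS}. In those works the loss already measures the error in the desired norm.

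The aim of this paper is to remove both obstacles while keeping the unpreconditioned residual. We obtain the following results.
\begin{enumerate}
\item The error in \eqref{old} tends to zero \emph{uniformly in $N$}, in every dimension $d$ (Theorem \ref{main}). The iterated limit may be replaced by any simultaneous limit with $P_n/M\to0$, where $P_n$ is the pseudo-dimension of the architecture with a \emph{single} output. It is finite for the usual activations, so no complexity hypothesis is left to verify. For penalized two-layer networks, no relation between $N$, $n$ and $M$ is needed.
\item These statements hold for bounded measurable $f:\Omega\to L^r(I^d)$ with $r>1$ and $r\ge 2d/(d+2)$. For $f\in C(\Omega;L^1(I))$ the unpenalized method need not converge uniformly, even with unlimited samples (Theorem \ref{L1}).
\item Suppose that networks approximate $f$ in $L^2(\Omega;L^2(I^d))$ with error $\eps$. The resulting contribution to the $H^1$ error is $O(\eps)$ for $d=1$, and
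\[
O\big(\min\{N^{3d/2-2}\eps,\ \eps^{4/(3d)}\}\big)\qquad\text{for }d\ge2
\]
(Theorem \ref{rate}). Both entries of the minimum are sharp (Theorem \ref{sharp}).
\end{enumerate}

Our setting differs from that of \cite{KYH} in how the output is bounded. There each coefficient passes through a bounded activation. We train with an affine output layer, as in \cite{HKL}, and afterwards project the prediction onto a ball of the energy space. Some change is unavoidable. For the class of \cite{KYH} in one dimension we prove convergence when $M\gg N^2P_n\log M$ (Theorem \ref{squash}), and we show that the factor $N^2$ is necessary. Like \cite{KYH,HKL}, we do not analyze the optimization algorithm, whose speed may well depend on the conditioning.

The proof starts from the fact that least squares problems with a common design matrix have a solution that does not depend on how they are weighted against each other. This is classical in statistics \cite{Zel}, and eliminating the linear variables is the idea of variable projection \cite{GP}. It makes the trained network an orthogonal projection of $u_N$ in the parameter variable, and hence stable in every Hilbert norm in $x$. The generalization error is reduced to a scalar problem by Gaussian averaging, in the manner of Marcinkiewicz and Zygmund \cite{MZ}. The scalar tools are symmetrization, truncation of least squares estimators \cite{AB,GKKW}, and the margin argument of \cite{SFBL}; see \cite{SST} for related fast rates.

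Section \ref{sec2} fixes the setting, and Section \ref{sec3} contains the abstract analysis. Section \ref{sec4} applies it to \eqref{pde}. Section \ref{sec5} gives the lower bounds, and Section \ref{sec6} concludes.

\section{Preliminaries and mathematical setting}\label{sec2}
Let $\Omega\subset\R^q$ be compact and let $\PP$ be a Borel probability measure on it. The samples $\om_1,\om_2,\dots$ are independent with law $\PP$. We write $\PP_M$ for the empirical measure of the first $M$ samples and $\EE$ for the expectation over the samples. For $g:\Omega\to X$ put
\[
\|g\|_{2,X}^2=\int_\Omega\|g\|_X^2\,\mathrm d\PP,\qquad
\|g\|_{M,X}^2=\frac1M\sum_{i=1}^M\|g(\om_i)\|_X^2 .
\]
The subscript $X$ is dropped for the energy space $H$ defined below and for Euclidean spaces, whose norm is $|\cdot|$. Constants in $\lesssim$ and $\asymp$ depend only on $d$, $\nu$ and, where it occurs, the exponent $r$. Suprema over networks are suprema of Borel functions over Euclidean parameter sets, so they are universally measurable.

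\subsection{The Legendre--Galerkin system}
In the Dirichlet case let $H=H^1_0(I^d)$ and $\nu\ge0$. In the Neumann case let $H=H^1(I^d)$ and $\nu>0$. We give $H$ the inner product $a(v,w)=\int(\nabla v\cdot\nabla w+\nu vw)$, whose norm is equivalent to the $H^1$ norm. With $L_k$ the Legendre polynomials, the basis of \cite{Shen,STW} is
\[
\phi_k=L_k+b_kL_{k+2},\qquad b_k=-1\ \text{ (Dirichlet)},\qquad b_k=-\frac{k(k+1)}{(k+2)(k+3)}\ \text{ (Neumann)}.
\]
We shall use the identities \cite[Chapters 3 and 4]{STW}
\begin{equation}\label{stiff}
\int_IL_jL_k=\frac{\delta_{jk}}{k+1/2},\qquad \int_I\phi_j'\phi_k'=-(4k+6)b_k\,\delta_{jk}.
\end{equation}
Let $H_N$ be the span of the products $\phi_{\mathbf k}=\phi_{k_1}\otimes\dots\otimes\phi_{k_d}$ with $0\le k_l<N$. The index $0$ is included so that $H_\infty=\bigcup_NH_N$ is dense in $H$.

For $g\in H'$ let $F_Ng=(\langle g,\phi_{\mathbf k}\rangle)_{\mathbf k}\in\R^{N^d}$ be the load vector and let $S_Ng\in H_N$ be the Galerkin solution. For $v\in H_N$ let $A_Nv=(a(v,\phi_{\mathbf k}))_{\mathbf k}$, which is the Galerkin matrix applied to the coefficients of $v$. Then $A_N$ is bijective and $A_NS_N=F_N$. The smallest eigenvalue $\rho_N$ of the Galerkin matrix is nonincreasing in $N$. Since $F_Kg$ is a subvector of $F_Ng$ for $K\le N$,
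\begin{equation}\label{coarse}
\|S_Kg\|_H\le\rho_K^{-1/2}|F_Kg|\le\rho_K^{-1/2}|F_Ng| .
\end{equation}

Throughout, $f:\Omega\to H'$ is Borel measurable and $R>0$ is a number with $\|f(\om)\|_{H'}\le R$ for all $\om$. The weak solution is denoted by $u$. Its orthogonal projection onto $H_N$ is $u_N=S_Nf$, so $\|u_N(\om)\|_H\le R$.

\subsection{Feed-forward neural networks}
Consider a sequence of architectures, indexed by $n$, with a continuous activation $\sigma$ and unrestricted weights. Once the hidden parameters are chosen, the \emph{features} are the constant $\psi_1=1$ and the outputs $\psi_2,\dots,\psi_m$ of the last hidden layer, where $m=m_n$. For a normed space $X$, let $\NN_n(X)$ be the set of networks
\[
v(\om)=\sum_{j=1}^m\psi_j(\om)v_j\quad(v_j\in X),\qquad\text{and put}\qquad J_X(v)=m\sum_{j=1}^m\|\psi_j\|_{C(\Omega)}^2\|v_j\|_X^2 .
\]
We make two assumptions.
\begin{itemize}
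\item[(A1)] The pseudo-dimension $P_n$ of the scalar class $\NN_n(\R)$ is finite.
\item[(A2)] For every $D$ and every $g\in C(\Omega;\R^D)$, the uniform distance from $g$ to $\NN_n(\R^D)$ tends to zero as $n\to\infty$.
\end{itemize}
If the scalar network has $W$ parameters and $L$ layers, then $P_n=O(WL\log W)$ for the ReLU \cite{BHLM}, and $P_n=O(W^4)$ for the logistic function and $\tanh$ \cite{KM,AB}. Assumption (A2) is also made in \cite{KYH}. It holds, for instance, for nonpolynomial $\sigma$ when the depth is fixed and all widths tend to infinity \cite{LLPS}.

\subsection{Problem formulation}
For $v\in\NN_n(H_N)$ and $\lambda\ge0$, the training loss is
\begin{equation}\label{loss}
\LL^M(v)=\|A_Nv-F_Nf\|_M^2+\lambda J(A_Nv).
\end{equation}
For $\lambda=0$ this is the loss of \cite{KYH}, up to a constant factor. We study two regimes, and attach a number $\delta$ to each.
\begin{itemize}
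\item[(U)] \emph{Unpenalized training.} Here $\lambda=0$, $M\ge P_n$, and $\delta=P_n\log(2eM/P_n)/M$.
\item[(P)] \emph{Penalized two-layer networks.} There is one hidden layer with $n$ neurons, $\sigma$ is nondecreasing and not a polynomial, $M\ge3$, and $\lambda=\delta=q(\log M)^3/M$.
\end{itemize}

\begin{definition}
A network $v\in\NN_n(H_N)$ has an \emph{optimal output layer} if $(v_j)_j$ minimizes \eqref{loss} for the given features. It is \emph{trained with tolerance $\eta\ge0$} if, in addition, $\LL^M(v)\le\inf_{\NN_n(H_N)}\LL^M+\eta^2$. Its prediction is
\[
u_{N,n,M}(\om)=Tv(\om),\qquad\text{where }Ty=\frac{y}{\max\{1,\|y\|_H/R\}}.
\]
\end{definition}

Every exact minimizer is trained with tolerance $0$. For $\eta>0$ trained networks always exist, because fitting the output layer is a linear least squares problem. In limit statements the tolerance is a fixed sequence $\eta_M\to0$, and the conclusions hold for all choices of trained networks simultaneously. In expectations, the choice is taken to be measurable.

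\section{Abstract convergence analysis}\label{sec3}
In this section we use only that the bases of the spaces $H_N$ are nested and that $H_\infty$ is dense.

\subsection{Approximation error}
We first estimate the error on the samples, including the penalty in the energy norm:
\[
\mathcal E(v)^2=\|v-u_N\|_M^2+\lambda J(v).
\]
For an arbitrary network one only has $\mathcal E(v)^2\le\rho_N^{-1}\LL^M(v)$. An optimal output layer allows us to remove $\rho_N$.

\begin{proposition}\label{proj}
Let $v\in\NN_n(H_N)$ have an optimal output layer.
\begin{itemize}
\item[(a)] For every $K\le N$, we have $\mathcal E(v)\le\rho_K^{-1/2}\LL^M(v)^{1/2}+\|u_N-u_K\|_M$.
\item[(b)] Suppose that $f$ takes values in a Hilbert space $Y\subset H'$, and that for some $\theta\in(0,1]$,
\[
\|S_Ng\|_H\le C_*|F_Ng|^\theta\|g\|_Y^{1-\theta}\qquad(g\in Y).
\]
Then $\mathcal E(v)\le C_*\LL^M(v)^{\theta/2}\|f\|_{M,Y}^{1-\theta}$.
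\end{itemize}
\end{proposition}
\begin{proof}
Let $\Phi\in\R^{(M+m)\times m}$ consist of the block $(M^{-1/2}\psi_j(\om_i))_{i,j}$ placed above the block $\sqrt{\lambda m}\,\operatorname{diag}(\|\psi_j\|_{C(\Omega)})$. Let $\Pi$ be the orthogonal projector onto its range, and let $\Pi^\perp$ be the complementary projector. For $g:\Omega\to X$ write
\[
[g]=M^{-1/2}(g(\om_1),\dots,g(\om_M),0,\dots,0)\in X^{M+m}.
\]
Scalar matrices act on such tuples and commute with linear maps applied to each entry. If $X$ is a Hilbert space, then $\Pi$ and $\Pi^\perp$ are contractions for the Hilbert sum norm on $X^{M+m}$.

With $\mathbf v=(v_j)_j$ we have
\[
\LL^M(v)=|\Phi A_N\mathbf v-[F_Nf]|^2,\qquad \mathcal E(v)=\|\Phi\mathbf v-[u_N]\|.
\]
Since $A_N$ is bijective, minimizing the first expression over $\mathbf v$ amounts to $N^d$ separate scalar least squares problems with matrix $\Phi$. Hence $\Phi A_N\mathbf v=\Pi[F_Nf]$. Applying $A_N^{-1}$ and setting $\mathbf g=\Pi^\perp[f]$, we obtain
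\begin{equation}\label{ident}
\Phi\mathbf v=\Pi[u_N],\qquad \LL^M(v)=\sum_i|F_Ng_i|^2,\qquad \mathcal E(v)^2=\sum_i\|S_Ng_i\|_H^2 .
\end{equation}
Part (a) follows from \eqref{coarse} and the identity $S_N\mathbf g=S_K\mathbf g+\Pi^\perp[u_N-u_K]$. For (b), apply the hypothesis to each $g_i$. Then use H\"older's inequality and $\sum_i\|g_i\|_Y^2\le\|f\|_{M,Y}^2$.
\end{proof}

To make the loss small, we need only an upper bound on load vectors. Suppose that $f$ takes values in a Banach space $Y\subset H'$ such that
\begin{equation}\label{bessel}
|F_Ng|\le C_Y\|g\|_Y\qquad(g\in Y).
\end{equation}
If $g\in\NN_n(Y)$, then $S_Ng\in\NN_n(H_N)$ and $A_NS_Ng=F_Ng$. Using this network as a competitor, we see that every trained network $v$ satisfies
\begin{equation}\label{comp}
\LL^M(v)\le C_Y^2\big(\|f-g\|_{M,Y}^2+\lambda J_Y(g)\big)+\eta^2\qquad\text{for all }g\in\NN_n(Y).
\end{equation}

\subsection{Generalization error}
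We use the symmetrization inequality in an exponential form, because this form can be averaged over auxiliary random variables.

\begin{lemma}\label{sym}
Let $\mathcal C$ be a family of subsets of $\Omega$ that has at most $\Delta$ traces on any $2M$ points. Put
\[
D(\mathcal C)=\sup_{E\in\mathcal C}\Big(\frac M2\PP(E)-2M\PP_M(E)\Big).
\]
Then $\EE e^{D(\mathcal C)}\le\Delta$.
\end{lemma}
\begin{proof}
Let $(\om_i')$ be an independent copy of the sample. By Jensen's inequality,
\[
\EE e^{D(\mathcal C)}\le\EE\sup_{E\in\mathcal C}\prod_{i=1}^M\exp\big(\tfrac12\mathbf 1_E(\om_i')-2\cdot\mathbf 1_E(\om_i)\big).
\]
The right side does not change if each pair $(\om_i,\om_i')$ is swapped independently with probability $1/2$. Condition on the $2M$ points and bound the supremum by the sum over the traces. For a fixed trace the factors are independent. Each has mean $1$, $e^{-3/2}$ or $(e^{1/2}+e^{-2})/2$, and these numbers are at most $1$.
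\end{proof}

The next estimate holds for all output dimensions at once.

\begin{theorem}\label{gen}
Let $z:\Omega\to H_K$ be measurable with $\|z(\om)\|_H\le R$. In either regime there is a random variable $Z\ge0$ with $\EE e^Z\le2$ such that, for all $v\in\NN_n(H_\infty)$,
\begin{equation}\label{geneq}
\|Tv-z\|_2^2\le C_0\|v-z\|_M^2+C_1\big(\lambda J(v)+R^2(\delta+Z/M)\big).
\end{equation}
The constants $C_0$ and $C_1$ are absolute. In regime {\rm(U)} one can take $C_0=8$. In regime {\rm(P)} the variable $Z$ does not depend on $n$.
\end{theorem}
\begin{proof}
\emph{Step 1: Gaussian averaging.} Orthonormalize the basis of $H_\infty$ and assign independent standard normal values to the resulting vectors. This defines a random linear functional $\xi$ on $H_\infty$ with $\xi(y)\sim N(0,\|y\|_H^2)$. Let $t>0$ be such that $t^2$ is uniform on $(0,4R^2)$. We take $\xi$, $t$ and the samples to be independent. Put
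\[
\Gamma(y)=\Pr{}_{\xi,t}(\xi(y)>t)=\frac1{8R^2}\,\EE_\xi\min\{\xi(y)^2,4R^2\}.
\]
A standard normal variable $G$ satisfies $\EE_G\min\{G^2,1\}=1-\sqrt{2/(\pi e)}>1/2$. Also, $\min\{G^2s,s'\}\ge\min\{G^2,1\}\min\{s,s'\}$ for $s,s'\ge0$. Therefore
\begin{equation}\label{Gamma}
\tfrac12\min\{\|y\|_H^2,4R^2\}\le8R^2\,\Gamma(y)\le\|y\|_H^2 .
\end{equation}
The map $T$ is the metric projection onto a ball containing $z(\om)$, so
\begin{equation}\label{clip}
\|Tv(\om)-z(\om)\|_H^2\le\min\{\|v(\om)-z(\om)\|_H^2,4R^2\}.
\end{equation}

\emph{Step 2: regime} (U). Fix $(\xi,t)$, and let $\mathcal C$ consist of the sets $\{\om:\xi(v(\om))>\xi(z(\om))+t\}$ with $v\in\NN_n(H_\infty)$. Since $\xi\circ v\in\NN_n(\R)$, this family has VC dimension at most $P_n$. By Sauer's lemma, Lemma \ref{sym} applies with $\Delta=e^{M\delta}$. Thus $Z_{\xi,t}=(D(\mathcal C)-M\delta)_+$ satisfies $\EE e^{Z_{\xi,t}}\le2$, and for all $v$,
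\[
\PP(\xi(v-z)>t)\le4\PP_M(\xi(v-z)>t)+2\delta+2Z_{\xi,t}/M .
\]
Put $Z=\EE_{\xi,t}Z_{\xi,t}$. Jensen's inequality gives $\EE e^Z\le2$. Averaging over $(\xi,t)$ and using \eqref{Gamma} and \eqref{clip}, we obtain
\[
\|Tv-z\|_2^2\le8\|v-z\|_M^2+32R^2(\delta+Z/M).
\]

\emph{Step 3: regime} (P). Let $\mathcal S$ be the set of functions that equal $1$ on a half-space and $-1$ on its complement. The half-space may be open, closed, empty or all of $\R^q$. These functions have at most $(2M+1)^{q+1}$ restrictions to $2M$ points. Fix $(\xi,t)$, and for $l\ge1$ let $\mathcal C_l$ consist of the sets
\[
\{c(s_1+\dots+s_l)>\xi(z)+2t\},\qquad c\ge0,\quad s_i\in\mathcal S .
\]
As $c$ increases, each point enters or leaves such a set at most once. Hence $\mathcal C_l$ has at most $(2M+1)^{(q+2)l}$ traces. By Lemma \ref{sym}, the variable
\[
Z_{\xi,t}=\sup_{l\ge1}\big(D(\mathcal C_l)-(q+3)l\log(2M+1)\big)_+
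\]
satisfies $\EE e^{Z_{\xi,t}}\le1+\sum_{l\ge1}(2M+1)^{-l}\le2$. Again put $Z=\EE_{\xi,t}Z_{\xi,t}$.

Let $v$ be a network of any width, and let $B=\sum_j\|\psi_j\|_{C(\Omega)}|\xi(v_j)|$. Since $\sigma$ is monotone, the superlevel sets of each feature are half-spaces. Thresholding a nonzero feature $\psi_j/\|\psi_j\|_{C(\Omega)}$ at a uniform level in $[-1,1]$ expresses it as the mean of a random element of $\mathcal S$. As $\mathcal S=-\mathcal S$, the function $\xi\circ v$ is $B$ times the mean of a random $s\in\mathcal S$.

Take $l=1+\lfloor2B^2t^{-2}\log M\rfloor$ independent copies $s_i$ of $s$, and let $E\in\mathcal C_l$ be the corresponding set with $c=B/l$. Hoeffding's inequality gives, at every $\om$,
\[
\mathbf 1\{\xi(v-z)>3t\}-M^{-1}\le\Pr{}_{s_1,\dots,s_l}(\om\in E)\le\mathbf 1\{\xi(v-z)>t\}+M^{-1}.
\]
We apply the definition of $Z_{\xi,t}$ to $E$ and average over the $s_i$. This yields
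\[
\PP(\xi(v-z)>3t)\le4\PP_M(\xi(v-z)>t)+\frac{5+2(q+3)l\log(2M+1)+2Z_{\xi,t}}M .
\]
Use this bound when $t^2\ge4R^2/M$. On the complementary event, which has probability $1/M$, bound the left side by $1$. Now average over $(\xi,t)$, noting that
\[
\EE_\xi B^2\le J(v),\qquad \EE_t\big[t^{-2}\mathbf 1\{t^2\ge4R^2/M\}\big]=\frac{\log M}{4R^2}.
\]
With an absolute constant $C$, the result is
\[
\int\Gamma\Big(\frac{v-z}3\Big)\mathrm d\PP\le4\int\Gamma(v-z)\,\mathrm d\PP_M+\frac CM\Big(q\log M+\frac{q(\log M)^3J(v)}{R^2}+Z\Big).
\]
By \eqref{Gamma} and \eqref{clip}, the left side is at least $\|Tv-z\|_2^2/(144R^2)$. The upper bound in \eqref{Gamma} now gives \eqref{geneq}.
\end{proof}

\subsection{Convergence uniformly in the discretization}
We consider three ways of passing to the limit:
\begin{itemize}
\item[(L1)] regime (U), with $\limsup_{M\to\infty}$ followed by $n\to\infty$;
\item[(L2)] regime (U), with $M\to\infty$ and a given sequence $n=n_M\to\infty$ such that $P_n/M\to0$;
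\item[(L3)] regime (P), with $\min\{n,M\}\to\infty$.
\end{itemize}

\begin{theorem}\label{abstract}
Let $Y$ be a separable Banach space continuously embedded in $H'$, and let $f:\Omega\to Y$ be bounded and measurable. Suppose that \eqref{bessel} holds with one constant for all $N$ in a set $\mathcal I\subset\N$. Then, in each of the limits {\rm(L1)--(L3)}, almost surely
\[
\sup_{N\in\mathcal I}\|u_N-u_{N,n,M}\|_2\to0 .
\]
\end{theorem}
\begin{proof}
Let $\ell_{n,M}$ be the supremum of $\LL^M(v)^{1/2}$ over all $N\in\mathcal I$ and all trained networks. We first show that $\ell_{n,M}\to0$ almost surely. Given $\eps>0$, choose a continuous $g:\Omega\to Y$ with finite-dimensional range and $\|f-g\|_{2,Y}<\eps$. By the strong law of large numbers, $\|f-g\|_{M,Y}<\eps$ for large $M$. In regime (U), (A2) and \eqref{comp} then give $\limsup\ell_{n,M}\le C_Y\eps$.

In regime (P) we may take $g$ itself to be a network with some number $n_0$ of neurons. We may also assume that it has no output bias, because a neuron can represent a nonzero constant. For $n\ge n_0$, split each neuron into $\lfloor n/n_0\rfloor$ copies with equal output weights. This represents the same function in $\NN_n(Y)$, with $J_Y(g)$ bounded independently of $n$. Since $\lambda\to0$, \eqref{comp} again gives $\limsup\ell_{n,M}\le C_Y\eps$. Letting $\eps\to0$ along a sequence proves the claim.

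Now fix $K$. For each $N$ put $z=u_{\min\{K,N\}}$, so that $\|u_N-z\|_H\le\|u-u_K\|_H$ pointwise. Let $Z$ be the maximum of the variables that Theorem \ref{gen} assigns to $u_1,\dots,u_K$. That theorem and Proposition \ref{proj}(a) give
\[
\sup_{N\in\mathcal I}\|u_N-u_{N,n,M}\|_2\lesssim\rho_K^{-1/2}\ell_{n,M}+\|u-u_K\|_M+\|u-u_K\|_2+R\sqrt{\delta+Z/M}.
\]
The event $Z>2\log M$ has probability at most $2KM^{-2}$. By the Borel--Cantelli lemma, $Z/M\to0$ almost surely. This applies to each fixed $n$ in (L1), along $n_M$ in (L2), and to all $n$ at once in (L3). In all three cases $\delta\to0$. By the strong law, the upper limit of the left side is therefore $\lesssim\|u-u_K\|_2$. This tends to zero as $K\to\infty$, by dominated convergence.
\end{proof}

\section{Application to linear second-order elliptic PDEs}\label{sec4}

\subsection{Main theorem and convergence of approximate solutions}
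We need two facts about the Legendre basis.

\begin{lemma}\label{norms}
Let $d=1$ and $v=\sum_{k<N}\alpha_k\phi_k$. Then
\[
\sum_k\frac{\alpha_k^2}{(k+1)^3}\lesssim\|v\|_{L^2}^2\lesssim\sum_k\frac{\alpha_k^2}{k+1},\qquad\|v\|_{H^1}^2\asymp\sum_k(k+1)\alpha_k^2 .
\]
\end{lemma}
\begin{proof}
The Legendre coefficients of $v$ are $\gamma_k=\alpha_k+b_{k-2}\alpha_{k-2}$, where terms with indices outside $\{0,\dots,N-1\}$ are omitted. Since $|b_k|\le1$, \eqref{stiff} gives the upper bound for $\|v\|_{L^2}$. By induction, $|\alpha_k|\le\sum_{j\le k}|\gamma_j|$, and hence
\[
\frac{|\alpha_k|}{(k+1)^{3/2}}\le\frac1{k+1}\sum_{j\le k}\frac{|\gamma_j|}{\sqrt{j+1}}.
\]
The lower bound follows from Hardy's inequality. For the last statement, use \eqref{stiff} and the bounds $1/6\le-b_k\le1$ for $k\ge1$. The coefficient $\alpha_0$ is controlled by the $L^2$ estimate just proved.
\end{proof}

\begin{lemma}\label{Lr}
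For every $d\ge1$ and $r>1$, we have $|F_Ng|\lesssim\|g\|_{L^r(I^d)}$ for all $N$.
\end{lemma}
\begin{proof}
We may assume that $r\le2$. Let $d=1$, and let $v^{(j)}$ be the part of $v=\sum\alpha_k\phi_k$ with $2^j\le k+1<2^{j+1}$. By Lemma \ref{norms},
\[
\|v^{(j)}\|_{L^2}\lesssim2^{-j/2}|\alpha|,\qquad
\|v^{(j)}\|_{L^\infty}^2\lesssim\|v^{(j)}\|_{L^2}\|v^{(j)}\|_{H^1}\lesssim|\alpha|^2 .
\]
Thus $\|v^{(j)}\|_{L^{r'}}\lesssim2^{-j/r'}|\alpha|$, where $r'<\infty$ is the conjugate exponent. Summing over $j$ gives $\|v\|_{L^{r'}}\lesssim|\alpha|$, which is the dual form of the claim. For $d>1$, apply this result in one variable at a time. Between two applications use Minkowski's inequality $\|\cdot\|_{\ell^2(L^r)}\le\|\cdot\|_{L^r(\ell^2)}$.
\end{proof}

We can now prove the main theorem.

\begin{theorem}\label{main}
Assume {\rm(A1)} and {\rm(A2)}. Let $d\ge1$, let $1<r<\infty$ satisfy $r\ge2d/(d+2)$, and let $f:\Omega\to L^r(I^d)$ be bounded and measurable. For either boundary condition, and in each of the limits {\rm(L1)--(L3)}, almost surely
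\begin{equation}\label{maineq}
\sup_{N\ge1}\|u_N-u_{N,n,M}\|_{L^2(\Omega;H^1(I^d))}\to0 .
\end{equation}
Consequently, $\|u-u_{N,n,M}\|_{L^2(\Omega;H^1(I^d))}\to0$ if in addition $N\to\infty$, at any speed.

If $d=r=1$, the same convergence holds for each fixed $N$. In that case \eqref{maineq} holds if the loss is formed with the basis $\phi_k/\sqrt{k+1}$.
\end{theorem}
\begin{proof}
The Sobolev embedding theorem gives $L^r\subset H'$. By Lemma \ref{Lr}, Theorem \ref{abstract} applies with $Y=L^r$ and $\mathcal I=\N$. Moreover, $\|u-u_N\|_2\to0$.

For $d=r=1$ take $Y=H'$. Condition \eqref{bessel} is trivial when $\mathcal I=\{N\}$. For the rescaled basis it holds uniformly in $N$ by duality, because Lemma \ref{norms} gives $\|\sum\alpha_k\phi_k/\sqrt{k+1}\|_H\lesssim|\alpha|$.
\end{proof}

\subsection{Error estimates in one and higher dimensions}
When $d\ge2$, the eigenvalue $\rho_N$ tends to zero (see Lemma \ref{corner}). The next lemma shows that a H\"older stability estimate nevertheless holds uniformly in $N$.

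\begin{lemma}\label{stab}
Let $g\in L^2(I^d)$. If $d=1$, then $\|S_Ng\|_H\lesssim|F_Ng|$. If $d\ge2$ and $\theta=4/(3d)$, then
\[
\|S_Ng\|_H\lesssim N^{3d/2-2}|F_Ng|\qquad\text{and}\qquad\|S_Ng\|_H\lesssim|F_Ng|^\theta\|g\|_{L^2}^{1-\theta}.
\]
\end{lemma}
\begin{proof}
Choose an $L^2(I)$-orthonormal basis $(\chi_i)$ of $\operatorname{span}\{\phi_0,\dots,\phi_{N-1}\}$ whose derivatives are also orthogonal. Put $\mu_i=\|\chi_i\|_{H^1}^2$. Lemma \ref{norms} gives $1\le\mu_i\lesssim N^4$. Define matrices by $\chi_i=\sum_kU_{ki}\phi_k$, $W=\operatorname{diag}(k+1)$ and $\Lambda=\operatorname{diag}(\mu_i)$. In the spectral norm, Lemma \ref{norms} gives
\[
\|W^{-3/2}U\|\lesssim1,\qquad\|W^{1/2}U\Lambda^{-1/2}\|\lesssim1 .
\]
Imaginary powers of $W$ and $\Lambda$ are unitary. Applying the three-lines theorem to $s\mapsto W^{2s-3/2}U\Lambda^{-s/2}$ and taking $s=3/4$, we get $\|U\Lambda^{-3/8}\|\lesssim1$. The $d$-th tensor power of this matrix is then bounded as well.

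Let $\chi_{\mathbf i}=\chi_{i_1}\otimes\dots\otimes\chi_{i_d}$ and $y_{\mathbf i}=\int g\chi_{\mathbf i}$, so that $y=(U^{\otimes d})^{\mathsf T}F_Ng$. The functions $\chi_{\mathbf i}$ are orthogonal in $H$, and $\zeta_{\mathbf i}:=\|\chi_{\mathbf i}\|_H^2\asymp\max_l\mu_{i_l}$. Therefore
\[
\sum_{\mathbf i}\zeta_{\mathbf i}^{-3d/4}y_{\mathbf i}^2\lesssim\sum_{\mathbf i}(\mu_{i_1}\cdots\mu_{i_d})^{-3/4}y_{\mathbf i}^2\lesssim|F_Ng|^2 .
\]
We also have $\|S_Ng\|_H^2=\sum\zeta_{\mathbf i}^{-1}y_{\mathbf i}^2$ and $\sum y_{\mathbf i}^2\le\|g\|_{L^2}^2$. The three assertions now follow, respectively, from $\zeta_{\mathbf i}\gtrsim1$, from $\zeta_{\mathbf i}\lesssim N^4$, and from H\"older's inequality.
\end{proof}

We measure how well the data can be approximated by the following quantity, which does not involve $N$:
\[
\eps_{n,\lambda}(f)^2=\inf_{g\in\NN_n(L^2(I^d))}\big(\|f-g\|_{2,L^2}^2+\lambda J_{L^2}(g)\big).
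\]

\begin{theorem}\label{rate}
Suppose that $\|f(\om)\|_{L^2(I^d)}\le1$ for all $\om$, and put $\eps=\eps_{n,\lambda}(f)+\eta$. In either regime, and for every $N$,
\begin{equation}\label{rateeq}
\Big(\EE\|u_N-u_{N,n,M}\|_{L^2(\Omega;H^1(I^d))}^2\Big)^{1/2}\lesssim R\sqrt\delta+
\begin{cases}
\eps,&d=1,\\
\min\{N^{3d/2-2}\eps,\ \eps^{4/(3d)}\},&d\ge2 .
\end{cases}
\end{equation}
\end{theorem}
\begin{proof}
Let $v$ be the trained network. Take expectations in \eqref{comp}, use Lemma \ref{Lr}, and minimize over $g$. This gives $\EE\LL^M(v)\lesssim\eps^2$. Next apply Proposition \ref{proj}(b) with $Y=L^2$ to each estimate of Lemma \ref{stab}. By Jensen's inequality, $(\EE\mathcal E(v)^2)^{1/2}$ is bounded by a constant times the last term in \eqref{rateeq}. Finally apply Theorem \ref{gen} with $z=u_N$, noting that $\EE Z\le\log2$ and $\delta\ge1/M$.
\end{proof}

\begin{remark}[Barron data]
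In regime (P), suppose in addition that $f(\om)=\int\sigma(w\cdot\om+b)\,g(w,b)\,\mathrm d\pi(w,b)$, where $\pi$ is a probability measure and
\[
\int\sup_{\om\in\Omega}|\sigma(w\cdot\om+b)|^2\,\|g(w,b)\|_{L^2}^2\,\mathrm d\pi\le B^2 .
\]
As in the Maurey--Barron argument \cite{Bar}, average $n$ neurons drawn independently from $\pi$. The expected squared error is at most $B^2/n$, and the expected value of $J_{L^2}$ is at most $2B^2$. Hence $\eps_{n,\lambda}(f)^2\le B^2(n^{-1}+2\lambda)$. For $d=1$ this gives
\[
\big(\EE\|u-u_{N,n,M}\|_2^2\big)^{1/2}\lesssim\|u-u_N\|_2+\frac B{\sqrt n}+(B+R)\sqrt{\frac{q(\log M)^3}M}+\eta .
\]
Each of the first three terms involves only one of $N$, $n$ and $M$.
\end{remark}

\begin{remark}[Finite elements]
Proposition \ref{proj}(b), inequality \eqref{comp} and Theorem \ref{gen} apply to any single Galerkin space. Consider Lagrange elements of fixed degree on shape-regular, quasi-uniform meshes of size $h$, and multiply the nodal basis by $h^{-d/2}$. This does not change the minimizers of \eqref{loss}, and it makes the mass matrix spectrally equivalent to the identity. So $|F_hg|$ is equivalent to the $L^2$ norm of the $L^2$ projection of $g$, and
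\[
\|S_hg\|_H\le C|F_hg|\le C'\|g\|_{L^2}.
\]
It follows that the first case of \eqref{rateeq} holds in every dimension, with a constant independent of $h$. Thus, for the squared loss, the finite element method studied in \cite{HKL} also admits an error estimate for \eqref{pde} that is free of the condition number.
\end{remark}

\subsection{Networks with a bounded output activation}
We return to the class used in \cite{KYH}. Let $d=1$, and let $C_\alpha$ exceed the supremum, over $N$ and $\om$, of the moduli of the coefficients of $u_N(\om)$. This supremum is finite by Lemma \ref{norms}. Let $\tau:\R\to(-C_\alpha,C_\alpha)$ be an increasing homeomorphism. The class consists of the functions
\begin{equation}\label{sqclass}
v=\sum_{k<N}\tau(g_k)\phi_k,\qquad (g_k)_{k<N}\in\NN_n(\R^N).
\end{equation}

\begin{theorem}\label{squash}
Let $\lambda=0$ and $f\in C(\Omega;L^r(I))$ with $r>1$. Let $N=N_M$ and $n=n_M\to\infty$ satisfy $N^2P_n\log M/M\to0$. If $v$ minimizes $\LL^M$ over \eqref{sqclass} up to $\eta_M^2$, then $\|v-u_N\|_2\to0$ almost surely. When $N$ is constant, $r=1$ is allowed.
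\end{theorem}
\begin{proof}
Apply Steps 1 and 2 of the proof of Theorem \ref{gen} to each coefficient separately, with the Hilbert space $\R$ and with $R=C_\alpha$. Since $\tau$ is monotone and $\NN_n(\R)=-\NN_n(\R)$, the families $\mathcal C$ still have VC dimension at most $P_n$. For large $M$ we have $N\le M$, and almost surely all $N$ variables $Z$ are eventually at most $3\log M$. We sum the resulting inequalities with weights $k+1$ and use Lemma \ref{norms}, which also gives $\rho_N\gtrsim1$. This yields
\[
\|v-u_N\|_2^2\lesssim\LL^M(v)+C_\alpha^2N^2P_n\log M/M .
\]

It remains to show that the infimum of the loss tends to zero. Fix $K$ and put $K'=\min\{K,N\}$. Apply (A2) to the images under $\tau^{-1}$ of the coefficients of $u_{K'}$, and set the remaining outputs equal to $\tau^{-1}(0)$. This produces $H_{K'}$-valued members of \eqref{sqclass} whose uniform distance from $u_{K'}$ tends to zero. For $y\in H_{K'}$, Lemma \ref{Lr} gives $|A_Ny|=|F_N(-y''+\nu y)|\le C_K\|y\|_H$. It therefore suffices to estimate the residual of $u_{K'}$.

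This residual vanishes if $N\le K$, which settles the case of constant $N$. If $N>K$, then by \eqref{stiff} its entries are $0$ for $k<K$ and $\int(\nu u_K-f)\phi_k$ for $k\ge K$. Its norm is at most
\[
C\|u-u_K\|_H+\Big(\sum_{k\ge K}\Big|\int_I(\nu u-f)\phi_k\Big|^2\Big)^{1/2}.
\]
This expression does not depend on $N$. By Lemma \ref{Lr} it is bounded uniformly in $\om$ and $K$, and it tends to zero pointwise as $K\to\infty$. The strong law and dominated convergence finish the proof.
\end{proof}

\section{Sharpness of the results}\label{sec5}
In this section $\PP$ is the uniform measure on $\Omega=[0,1]^q$ with $q\ge2$, and the coordinates of $\om$ are $\om^{(1)},\dots,\om^{(q)}$. We work with $\lambda=0$.

\subsection{The sample size}
Take $f=0$ and two-layer ReLU networks with $3\le n\le M$ neurons. The first coordinates of the samples divide $[0,1]$ into $M+1$ intervals. Let $w(\om^{(1)})$ be a sum of hat functions on the $\lfloor n/3\rfloor$ longest ones. Then $w\in\NN_n(\R)$, $w$ vanishes at every sample, and $\PP(w>0)\gtrsim n/M$.

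For every $s>0$ the network $v=sw\phi_{\mathbf 0}$ has zero loss, and $\|Tv\|_2^2\gtrsim R^2n/M$ for large $s$. Here $P_n=O(n\log n)$ for fixed $q$. So the term $R\sqrt\delta$ in regime (U) and the condition in (L2) are sharp up to logarithms.

In the class \eqref{sqclass}, take $g_k=\tau^{-1}(0)+sw$ for all $k$. The loss is again zero, and Lemma \ref{norms} gives $\|v\|_2^2\gtrsim C_\alpha^2N^2n/M$ for large $s$. Thus the condition in Theorem \ref{squash} is also sharp up to logarithms. In particular, \eqref{maineq} is false for that class.

\subsection{The exponent and the integrability of the data}
The remaining examples apply to every trained network, and they persist as $M\to\infty$. We assume (A1), that the networks are fully connected with hidden widths at least $2$, and that $\sigma$ is nonpolynomial with $\sigma'(t_0)\ne0$ at some point $t_0$. The idea is to choose data for which the loss spends every feature on an unimportant part of the solution.

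Put $p_0(\om)=\sqrt{12}\,(\om^{(2)}-1/2)$. The functions $t\mapsto(\sigma(t_0+st)-\sigma(t_0))/(s\sigma'(t_0))$ tend locally uniformly to the identity as $s\to0$. Hence two neurons in each earlier layer can pass arbitrarily accurate copies of $\om^{(1)}$ and $\om^{(2)}$, separately, to the last hidden layer. By \cite{LLPS}, the functions $\sigma(wt+b)$ span an infinite-dimensional space on every interval. We can therefore choose linearly independent features $\psi_1,\dots,\psi_m$ that depend only on $\om^{(1)}$. Let $p_1,\dots,p_m$ be their Gram--Schmidt orthonormalization. Then:
\begin{itemize}
\item[(i)] $p_0,\dots,p_m$ are continuous and orthonormal in $L^2(\PP)$, and $p_1,\dots,p_m$ span a feature space.
\item[(ii)] There are feature spaces that contain $p_1,\dots,p_{m-1}$ and an arbitrarily good uniform approximation of $p_0$. They are obtained by connecting the last neuron to the copy of $\om^{(2)}$ instead.
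\end{itemize}

\begin{lemma}\label{capture}
Fix $n$ and $N$. Let $g,e_1,\dots,e_m\in H'$ and $\beta>0$, and put $f^*=\sum_{j=1}^mp_je_j$. Suppose that
\[
\Big|F_N\sum_jt_je_j\Big|\ge\beta|t|\quad(t\in\R^m),\qquad
\|F_N(f-f^*)\|_2\le\frac\beta{20},\qquad
\|f-p_0g\|_{2,H'}\le\frac{\|S_Ng\|_H}{20}.
\]
Then almost surely $\liminf_{M\to\infty}\|u_N-u_{N,n,M}\|_2\ge\frac12\|S_Ng\|_H$.
\end{lemma}
\begin{proof}
Let $v$ be a trained network, and use the notation from the proof of Proposition \ref{proj}. All terms $o(1)$ below tend to zero almost surely, uniformly in the choice of $v$. By (i), $S_Nf^*$ is a competitor, so
\[
|\Pi^\perp[F_Nf]|=\LL^M(v)^{1/2}\le\beta/20+o(1).
\]
Consequently $|\Pi^\perp[F_Nf^*]|\le\beta/10+o(1)$. The first hypothesis, applied to each entry, gives
\[
\sum_{j=1}^m|\Pi^\perp[p_j]|^2\le10^{-2}+o(1).
\]
The Gram matrix of $[p_0],\dots,[p_m]$ tends to the identity, and $\Pi$ has rank at most $m$. Hence $\sum_{j=0}^m|\Pi[p_j]|^2\le m+o(1)$. The terms with $j\ge1$ contribute at least $m-10^{-2}-o(1)$, so $|\Pi[p_0]|\le1/10+o(1)$.

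Write $s=\|S_Ng\|_H$. By \eqref{ident},
\[
\|v\|_M=\|\Pi[u_N]\|\le s\,|\Pi[p_0]|+\|f-p_0g\|_{M,H'}\le3s/20+o(1).
\]
Theorem \ref{gen} with $z=0$ and $C_0=8$ now gives $\|Tv\|_2\le9s/20+o(1)$. On the other hand, $\|u_N\|_2\ge19s/20$.
\end{proof}

The next lemma provides data to which the loss gives very little weight. With $K=N$, it shows in particular that $\rho_N\lesssim N^{4-3d}$.

\begin{lemma}\label{corner}
For every sufficiently large $K$ there is $g_K$ with $\|g_K\|_{L^2(I^d)}=1$ such that, for all $N\ge K$,
\[
|F_Ng_K|\le C_2K^{-3d/2},\qquad\|S_Ng_K\|_H\gtrsim K^{-2}.
\]
Here $C_2$ depends only on $d$.
\end{lemma}
\begin{proof}
Fix a nonzero $\Theta\in C_c^\infty(\frac14,\frac12)$. Put $\alpha_k=\Theta(k/K)$ and $y=\sum\alpha_k\phi_k$. All sequences derived from $\alpha$ below vanish unless $K/4-2\le k\le K/2+2$. In that range $1+b_k=O(K^{-1})$ and $b_{k+2}-b_k=O(K^{-2})$. The Legendre coefficients of $y$ are
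\[
\gamma_k=(\alpha_k-\alpha_{k-2})+(1+b_{k-2})\alpha_{k-2},
\]
so $\gamma_k=O(K^{-1})$ and $\gamma_{k+2}-\gamma_k=O(K^{-2})$. The moments $c_k=\int yL_k=\gamma_k/(k+1/2)$ therefore satisfy $c_k=O(K^{-2})$ and $c_{k+2}-c_k=O(K^{-3})$. It follows that
\[
\int_Iy\phi_k=(c_k-c_{k+2})+(1+b_k)c_{k+2}=O(K^{-3}).
\]
Thus every load vector of $y$ has norm $O(K^{-5/2})$. Lemma \ref{norms} gives $\|y\|_{L^2}\gtrsim K^{-1}$ and $\|y\|_{H^1}\lesssim K$.

Let $g_K=(y/\|y\|_{L^2})^{\otimes d}$. Its load vector is a tensor power, which proves the first estimate. Since $g_K\in H_N$ and $\|g_K\|_H\lesssim K^2$, testing with $g_K$ gives $\|S_Ng_K\|_H\ge1/\|g_K\|_H\gtrsim K^{-2}$.
\end{proof}

\begin{theorem}\label{sharp}
Let $d\ge2$. For every $n$ there is $K_0$ with the following property. Whenever $N\ge K\ge K_0$, there is $f\in C(\Omega;L^2(I^d))$ with $\sup_\om\|f(\om)\|_{L^2}\le1$ such that $\eps_{n,0}(f)\lesssim K^{-3d/2}$ and, almost surely,
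\[
\liminf_{M\to\infty}\|u_N-u_{N,n,M}\|_2\gtrsim K^{-2}.
\]
\end{theorem}
\begin{proof}
Choose $N_0$ with $N_0^d\ge m$. Let $e_m$ be the positive constant function with $|F_{N_0}e_m|=1$. Then $\|e_m\|_{L^2}\le1$, because $\int\phi_{\mathbf 0}=2^d$. The map $F_{N_0}$ is surjective on $L^2$, so we can choose $e_1,\dots,e_{m-1}\in L^2$ such that all the vectors $F_{N_0}e_j$ are orthonormal. For $K\ge N_0$ put
\[
\beta=10C_2K^{-3d/2},\qquad f=\tfrac12p_0g_K+\beta\sum_{j=1}^mp_je_j .
\]
Since $|p_0|\le\sqrt3$, we have $\|f(\om)\|_{L^2}\le1$ for large $K$. By (ii), $\eps_{n,0}(f)\le\beta\|e_m\|_{L^2}\le\beta$.

We apply Lemma \ref{capture} with $g=g_K/2$ and with $\beta e_j$ in place of $e_j$. Its first two hypotheses hold by construction. The third holds for large $K$ by Lemma \ref{corner}, because $3d/2>2$.
\end{proof}

Taking $K\asymp\min\{N,\eps^{-2/(3d)}\}$ shows that, for large $N$ and small $\eps$, the minimum in \eqref{rateeq} is attained up to a constant. We finally turn to the endpoint $r=1$.

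\begin{theorem}\label{L1}
Let $d=1$. There are $f\in C(\Omega;L^1(I))$ and $N_1<N_2<\cdots$ such that, almost surely,
\[
\liminf_{M\to\infty}\|u_{N_n}-u_{N_n,n,M}\|_2\ge\tfrac12\qquad\text{for every }n .
\]
The same bound holds with $u$ in place of $u_{N_n}$.
\end{theorem}
\begin{proof}
We first claim that, for all $m$ and all $\beta,\eps>0$, there are $e_1,\dots,e_m\in L^2(I)$ with $\|e_j\|_{L^1}\le\eps$ and
\begin{equation}\label{heavy}
\Big|F_N\sum_jt_je_j\Big|\ge\beta|t|\qquad\text{for all }t\in\R^m\text{ and all large }N .
\end{equation}
Let $y_s=(2s)^{-1}\mathbf 1_{(-s,s)}$, and let $Fy_s$ be its infinite load vector. This vector belongs to $\ell^2$ by Lemma \ref{Lr}, and its entries tend to $\phi_k(0)$ as $s\to0$. The numbers $L_{2j}(0)=(-1)^j4^{-j}\binom{2j}j$ alternate in sign, and $b_k\le0$. Hence
\[
|\phi_{2j}(0)|\ge|L_{2j}(0)|\ge\frac1{2\sqrt j}\qquad(j\ge1).
\]
By Fatou's lemma, $|Fy_s|\to\infty$. The unit vectors $Fy_s/|Fy_s|$ therefore tend to zero entrywise, and hence weakly. Choose $s_1,\dots,s_m$ successively so that $|Fy_{s_j}|\ge2\beta/\eps$ and the corresponding unit vectors have pairwise inner products of modulus at most $1/(2m)$. Put $e_j=2\beta y_{s_j}/|Fy_{s_j}|$. The Gram matrix of the vectors $Fe_j$ has smallest eigenvalue at least $2\beta^2$, which proves \eqref{heavy}.

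Let $g=(-\phi_0''+\nu\phi_0)/\|\phi_0\|_H$, so that $\|S_Ng\|_H=1$ for all $N$. Starting from $N_0=1$, we construct $N_n$ and $f_n\in C(\Omega;L^2)$ by induction. Put
\[
\beta_n=20\Big(1+\sup_N\|F_N(p_0g+f_1+\dots+f_{n-1})\|_2\Big),
\]
which is finite by Lemma \ref{Lr}. Let $p_1,\dots,p_{m_n}$ be the functions in (i) for the $n$-th architecture. Choose $e_j$ and $N_n>N_{n-1}$ such that \eqref{heavy} holds with $\beta=\beta_n$ and $N=N_n$, and put $f_n=\sum_jp_je_j$. In doing so, take $\eps$ so small that
\[
\|f_n(\om)\|_{L^1}+\|f_n(\om)\|_{H'}+|F_{N_{n-1}}f_n(\om)|\le2^{-n}/20\qquad(\om\in\Omega).
\]
Then $f=p_0g+\sum_nf_n$ belongs to $C(\Omega;L^1)$. It satisfies $\|f-p_0g\|_{2,H'}\le1/20$, and $\|F_{N_n}(f-f_n)\|_2\le\beta_n/20$ for every $n$. Lemma \ref{capture} with $f^*=f_n$ gives the first assertion. The second follows from Galerkin orthogonality.
\end{proof}

\section{Conclusion}\label{sec6}
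With an affine output layer and a final projection, the ULGNet converges uniformly in the polynomial degree, and the number of samples it needs does not depend on that degree. Ill-conditioning does not prevent convergence. For $L^2$ data in dimension $d\ge2$, its worst-case effect is exactly to replace the approximation error $\eps$ by $\eps^{4/(3d)}$. For $L^1$ data in one dimension, uniform convergence can fail, and a rescaling of the basis restores it.

Two questions remain open. We have not determined the sharp exponent for data with more spatial smoothness. Also, the identity \eqref{ident} uses that the operator is linear and independent of $\om$, so parametric coefficients and nonlinear equations will need a different stability argument.

\end{document}
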